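# A BALANCE-EQUATION PROOF OF DECISION IDENTIFIABILITY IN STABLE LINEAR HAWKES NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a stable nonnegative linear Hawkes network with calibrated probes, the integrated observed response $R$ and the observed baseline rates $r$ determine the stationary observed rates after any gain reduction at observed populations. This is the main theorem of the PULSE paper (Anonymous, 2027), whose proof eliminates the hidden populations, shows that the reduced network is stable, and applies a low-rank inverse identity. This note gives a proof that needs none of these steps. If $D$ holds the retained gains and $y$ is the mean observed drive in the suppressed network before the gains are applied, then $r=Dy+R(I-D)y$. Both formulas of the theorem follow from this equation by substitution. The equation is solvable for every $r$, which also shows that the inverses in those formulas exist. The proof covers any finite number of hidden populations, joint targets, and complete suppression.

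## 1 INTRODUCTION

Suppressing a recorded population changes activity throughout a network, including in populations that are never recorded. Anonymous (2027, Theorem 2) shows that the stationary observed effect can still be computed from probe responses and baseline rates, provided that the network is a stable nonnegative linear Hawkes process and the probes are calibrated. That paper calls the property *decision identifiability* and uses it to choose targets in epilepsy models.

The original proof constructs an effective network on the observed populations. The construction can be avoided, because the probe response already describes how the complete network reacts to adding or removing input at an observed site.

View suppression as rejecting some of the events that a population would otherwise emit. Let $y$ be the mean rate of proposed observed events in the suppressed network, $D$ the diagonal matrix of retained fractions, and $\Gamma=I-D$. Each rejected event acts in the mean as a negative probe, so

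$$r=\underbrace{Dy}_{\text{retained events}}+\underbrace{R\,\Gamma y}_{\text{lost cascades}}. \tag{1}$$

This note makes two contributions.

**One equation for both formulas.** Equation (1) follows in two lines from the mean equations of the complete network. It gives the target formula and the operator formula of the theorem without an inverse-update identity (Section 4.2).

**Invertibility from the same equation.** The algebra behind Equation (1) holds for every real baseline input, so $r$ can be any vector. This forces the relevant square matrices to be onto, and replaces the spectral analysis of the effective network.

The theorem and its formulas are due to Anonymous (2027). Only the proof is offered as new, and Section 5 compares it with the alternatives.

## 2 RELATED WORK

**Hidden pathways in point-process networks.** Anonymous (2027) gives the only earlier proof of the full statement known to me. It builds on the cluster representation of Hawkes & Oakes (1974) and on the reduction of hidden pathways to effective interactions (Brinkman et al., 2018). The present proof keeps the cluster representation and dispenses with the reduction.

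**Structural changes as equivalent inputs.** The closest earlier argument is Lemma 2 of Sun et al. (2021). It treats a change of links in a network game as an endogenous change of inputs, then solves a system on the endpoints of the changed links. The same idea underlies the compensation theorem of circuit theory and the auxiliary-variable derivation of the matrix inversion lemma (for example, Chen, 2014; Hager, 1989, surveys the formula). I borrow that idea. The additions are the choice of the observed pre-gain drive as the unknown, and the use of a freely varying baseline to obtain all the inverses.

**Node removal and extraction.** For complete suppression, the formulas have the form of the key-player and key-group indices of Ballester et al. (2006; 2010). Input–output analysis has related formulas for group extraction (Temurshoev, 2010) and partial extraction (Dietzenbacher & Lahr, 2013). Arrigo et al. (2024) and Sun et al. (2025) derive removal formulas by counting first-passage walks, which is close in spirit to the reading of Equation (1) as a count of lost cascades.

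## 3 MODEL AND INTERVENTION TARGET

The model is that of Anonymous (2027). There are $p$ observed populations, listed first, and $q\ge0$ hidden ones. The complete stationary process has intensity

$$\lambda(t)=\mu+\int_{(-\infty,t)}\Phi(t-u)\,dN(u),\qquad K=\int_0^\infty\Phi(t)\,dt.$$

Here $\mu\ge0$, the kernels are nonnegative and integrable, and $\rho(K)<1$. Rows index receiving populations. Put

$$Q=(I-K)^{-1},\qquad J=\begin{bmatrix}I_p\\0\end{bmatrix},$$

so that $J^\top$ reads off observed coordinates.

The one probabilistic result used is the cluster representation (Hawkes & Oakes, 1974; Daley & Vere-Jones, 2003, for the multitype form). Under the conditions above, the stationary process with finite mean rates exists and can be generated as follows. Type-$i$ immigrants arrive as independent Poisson processes of rate $\mu_i$. Every type-$j$ event at time $u$ independently produces type-$i$ children as a Poisson process of intensity $\Phi_{ij}(t-u)$, $t>u$.

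**Assumption 1 (Calibrated probes).** *Probing observed population $j$ inserts one type-$j$ immigrant at time zero, independently of the past, and directly inserts nothing else. Probe and sham trials share the same kernels and the same law of background activity.*

An *admissible* intervention multiplies the observed intensities by $D=\operatorname{diag}(\alpha_1,\dots,\alpha_p)$, with $0\le\alpha_i\le1$. Write $\Gamma=I-D$, and let $\bar D=I-J\Gamma J^\top$ be the gain matrix of the complete network. The suppressed process is Hawkes with parameters $(\bar D\mu,\bar D\Phi)$. Since $0\le(\bar DK)^m\le K^m$ entrywise, it is stable and $I-\bar DK$ is invertible.

Taking expectations of the intensities shows that the complete mean rates before and after suppression are the unique solutions of

$$x=\mu+Kx,\qquad x^D=\bar D(\mu+Kx^D). \tag{2}$$

The observed rates are $r=J^\top x$ and $r^D=J^\top x^D$.

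## 4 SUPPRESSION BENEFITS FROM ONE BALANCE EQUATION

### 4.1 A probe measures the mean size of one cascade

Let $R_{ij}(s)$ be the expected probe-minus-sham count at observed population $i$ after a probe at $j$. The count includes the inserted event, and an event at time $t$ has weight $e^{-st}$. Write $R=R(0)$ and $\widehat\Phi(s)=\int_0^\infty e^{-st}\Phi(t)\,dt$.

**Proposition 1 (Probe response).** *In the model of Section 3, under Assumption 1, $R(s)=J^\top[I-\widehat\Phi(s)]^{-1}J$ for all $s\ge0$. In particular, $R=J^\top QJ$.*

*Proof.* The probe adds one cluster to a background distributed as in the sham trial. Passing from one generation to the next multiplies the vector of expected weighted counts by $\widehat\Phi(s)$, so generation $m$ contributes $\widehat\Phi(s)^mJe_j$. Sum over $m\ge0$ and take observed coordinates. The series converges because $0\le\widehat\Phi(s)\le K$. ∎

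This standard count is also the starting point of the original proof.

### 4.2 Retained events and lost cascades determine the outcome

Describe the targets by a $p\times k$ matrix $E$ whose columns are distinct coordinate vectors, and by $\Lambda=\operatorname{diag}(\eta_1,\dots,\eta_k)$ with $0\le\eta_i\le1$, so that $\Gamma=E\Lambda E^\top$. Every admissible $D$ has such a description, for instance $E=I$ and $\Lambda=\Gamma$.

**Theorem 2 (Intervention transport and decision equivalence; Anonymous, 2027).** *In the model of Section 3, under Assumption 1, $R$ is invertible. Put $K_{\rm eff}=I-R^{-1}$. For every admissible $D$, the matrices $I-DK_{\rm eff}$ and $M=I+E^\top(R-I)E\Lambda$ are invertible, and*

$$r-r^D=(I-DK_{\rm eff})^{-1}\Gamma r, \tag{3}$$

$$r-r^D=RE\Lambda M^{-1}E^\top r. \tag{4}$$

*Hence two such networks with equal $(R,r)$ have equal $r^D$ for every admissible $D$, whatever their hidden parts. For one target $j$, suppression fraction $\eta$, and burden weights $c$,*

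$$c^\top(r-r^D)=\frac{\eta\,r_j\,c^\top Re_j}{1+\eta(R_{jj}-1)}. \tag{5}$$

*Proof.* **Balance.** Let $y=J^\top(\mu+Kx^D)$. The second equation in (2) gives $r^D=Dy$ and $(I-K)x^D=\mu-J\Gamma y$. Applying $J^\top Q$ to the latter gives $r^D=r-R\Gamma y$. Thus

$$r-r^D=R\Gamma y,\qquad r=y+(R-I)\Gamma y. \tag{6}$$

This calculation uses only the linear equations (2), which are solvable for every real $\mu$, of any sign. The choice $\mu=(I-K)Jv$ gives $r=v$ and changes none of the matrices. So *$r$ may be any vector in $\mathbb R^p$*.

**Target formula.** Multiplying the second equation in (6) by $E^\top$ gives

$$E^\top r=M\,E^\top y.$$

The left side is arbitrary, so the square matrix $M$ is onto, hence invertible. Substituting $E^\top y=M^{-1}E^\top r$ into $r-r^D=RE\Lambda E^\top y$ proves (4). Decision equivalence follows, and (5) is the case $E=e_j$. For $E=\Lambda=I$ we have $M=R$, so $R$ is invertible.

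**Operator formula.** Since $K_{\rm eff}R=R-I$, Equation (6) gives $K_{\rm eff}(r-r^D)=r-y$. Therefore

$$(I-DK_{\rm eff})(r-r^D)=(r-Dy)-D(r-y)=\Gamma r.$$

As $r$ is arbitrary, the range of $I-DK_{\rm eff}$ contains the range of $\Gamma$. It then contains every vector $z$, because

$$z=(I-DK_{\rm eff})Rz-\Gamma(R-I)z.$$

So $I-DK_{\rm eff}$ is invertible, and (3) follows. ∎

The second equation in (6) is Equation (1). Signed values of $\mu$ serve only to establish facts about matrices that do not depend on $\mu$, and no point process with a negative baseline is needed. Neither $D$ nor $\Lambda$ is inverted, so zero and complete suppression require no separate treatment.

### 4.3 Complete suppression recovers the hidden-path formula

The original proof relies on an expression for the effective kernel in terms of hidden paths. Here that expression is a by-product. Subscripts $O$ and $H$ denote observed and hidden blocks.

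**Corollary 3 (Response identification; Anonymous, 2027, Theorem 1).** *Under the hypotheses of Theorem 2, let $s\ge0$ and $F=\widehat\Phi(s)$. Then $R(s)$ and $I-F_{HH}$ are invertible, and*

$$I-R(s)^{-1}=F_{OO}+F_{OH}(I-F_{HH})^{-1}F_{HO}.$$

This is Equation (6) at $D=0$, with $F$ in place of $K$. Appendix B gives the details. The corollary is not used in the proof of Theorem 2.

## 5 COMPARISON WITH OTHER PROOFS

Every route below needs Proposition 1 and the mean equations (2). The comparison concerns what is needed after that.

**The effective-network proof.** Anonymous (2027, Appendices B.1, C.1 and C.2) eliminates the hidden block from the response equations, and from the mean equations before and after suppression. A Perron-vector argument shows that $K_{\rm eff}$ is subcritical, which gives the inverse in (3). The push-through identity (Henderson & Searle, 1981) then gives (4). Section 4.2 uses no block elimination, effective baseline, eigenvector, or inverse identity.

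**A low-rank update of the complete network.** The shortest route I know from standard results also avoids elimination. Factor $J\Gamma J^\top=UV$, so that $I-\bar DK=(I-K)+UVK$, and subtract the mean equations. The matrix determinant lemma shows that $I+V(Q-I)U$ is invertible, and the push-through identity gives

$$x-x^D=QU[I+V(Q-I)U]^{-1}Vx.$$

Two different choices of $(U,V)$ then lead to (3) and (4). This is short on the page, but the two quoted identities contain the invertibility and the formula. Section 4.2 obtains both from Equation (6), using only that a square matrix which is onto is invertible. The saving over this route is smaller than the saving over the original proof.

**The equivalent-input argument.** Sun et al. (2021) take as unknowns the activities at all endpoints of the changed links. A gain reduction changes every link entering a target, including links from hidden populations. Their system would therefore contain hidden rates and hidden entries of $K$ and $Q$, which must still be removed to reach Theorem 2. The change in baseline and the nonsingularity of that system would also need treatment. The drive $y$ combines the baseline and all incoming links into one number per observed population, so Equation (6) is already free of hidden quantities.

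## 6 DISCUSSION AND CONCLUSION

Decision identifiability in this model is an accounting identity: baseline activity equals the events that are retained plus the cascades of those that are rejected. Probes measure the mean size of those cascades, so the hidden network never has to be described.

The proof also shows where the assumptions enter. Nonnegativity and stability justify the process, the probe response, and the solvability of (2). The derivation of (4) then uses only that $I-K$ and $I-\bar DK$ are invertible. As in the original theorem, the conclusion concerns stationary means under exact calibration. It makes no claim about transients, fluctuations, or estimation from finite data.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been machine-verified.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $K,\ Q$ | Integrated kernel of the complete network, and $(I-K)^{-1}$ |
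| $J$ | Inclusion of the observed coordinates |
| $R$ | Integrated observed probe response, equal to $J^\top QJ$ |
| $x,\ x^D$ | Complete mean rates before and after suppression |
| $r,\ r^D$ | Their observed parts |
| $D,\ \Gamma$ | Retained and rejected fractions at observed populations |
| $E,\ \Lambda$ | Target selection and suppression fractions, with $\Gamma=E\Lambda E^\top$ |
| $y$ | Observed drive in the suppressed network, before the gains are applied |

Equations (3), (4) and (5) here are Equations (8), (9) and (1) of Anonymous (2027).

## B PROOF OF COROLLARY 3

Since $0\le F\le K$, the series $\sum_mF^m$, $\sum_m(\bar DF)^m$ and $\sum_mF_{HH}^m$ converge. The equations (2) with $F$ in place of $K$ are therefore uniquely solvable for every real $\mu$, and $I-F_{HH}$ is invertible. By Proposition 1, the derivation of (6) applies with $R(s)$ in place of $R$.

Take $D=0$ and $\mu=(I-F)Jv$, where $v\in\mathbb R^p$ is arbitrary. Then $r=v$ and $r^D=0$. The hidden part $h$ of $x^D$ satisfies $h=-F_{HO}v+F_{HH}h$, so

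$$y=(I-F_{OO})v+F_{OH}h=\left[I-F_{OO}-F_{OH}(I-F_{HH})^{-1}F_{HO}\right]v.$$

Equation (6) now reads $v=R(s)y$. This holds for every $v$, so the matrix in brackets is the inverse of $R(s)$. When $q=0$, the hidden term is absent. ∎
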